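# Cutting and Completing: Survivable Networks with a Bounded Core Are as Approximable as Their Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

Many networks must protect a few critical connections and merely connect everything else. We study survivable network design problems in which at most $q$ node pairs require between 2 and $R$ disjoint paths, while any number of other pairs require one path. For every fixed $q$, $R$ and $\varepsilon>0$, we convert any polynomial-time $\alpha$-approximation for the Steiner forest problem into a polynomial-time $(\alpha+\varepsilon)$-approximation for these problems. Edge costs are arbitrary nonnegative numbers, the paths may be edge-disjoint or node-disjoint, and edge duplication may be allowed or forbidden. If the requirement graph is connected, a Steiner tree algorithm suffices. If in addition there are no Steiner nodes, we obtain an approximation scheme. Current algorithms then give ratios of $1.994+\varepsilon$, $1.288+\varepsilon$ and $1+\varepsilon$ in the three cases, where the general bound for edge-disjoint paths is 2. The reduction is best possible up to $\varepsilon$. We also show that, for edge-disjoint paths without duplication, a bounded number of extra bounded requirements does not change the approximability of a problem whose node types come from a fixed finite set.

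## 1. Introduction

Protection against failures is expensive, and planners usually reserve it for a small part of a network. A few hubs need alternate routes, while the remaining sites need only a connection. The two parts cannot be designed separately without loss, because a well-placed alternate route also connects the ordinary sites along it. This paper asks whether that interaction makes the problem harder to approximate.

In the *survivable network design (SND)* problem we are given an undirected multigraph $G=(N,E)$, nonnegative edge costs $c_e$, and symmetric integer requirements $r_{ij}$. We also allow a specified set of *vulnerable* nodes. Paths between $i$ and $j$ are *disjoint* if no two of them share an edge or a vulnerable node other than $i$ and $j$. A *design* is a set of edges, and it is *feasible* if it contains $r_{ij}$ disjoint paths for every pair. We seek a cheapest feasible design. With no vulnerable nodes this is the edge-disjoint problem, and with all nodes vulnerable it is the node-disjoint problem.

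Pairs with $r_{ij}\ge1$ are *demand pairs*, and they are the edges of the *requirement graph*. Their ends are *terminals*, and all other nodes are *Steiner nodes*. A pair with $r_{ij}\ge 2$ is *critical*. A **$(q,R)$-instance** has at most $q$ critical pairs, each with requirement at most $R$. The number of other demand pairs is unrestricted. To permit edge duplication, replace each edge by $R$ parallel copies.

We consider three families of instances. The *general* family contains all of them. In the *unitary* family, the requirement graph connects all the terminals. The *spanning* family consists of the unitary instances without Steiner nodes. Lowering every positive requirement to 1 gives the *underlying problem* of each family: the Steiner forest, Steiner tree and minimum spanning tree problem, respectively.

Balakrishnan, Magnanti and Mirchandani [1994] called such designs multi-connected networks with branches. Their Tree Completion heuristic builds the multi-connected part first and then attaches the branches. For the $k$-path Steiner tree problem, a unitary problem with one critical pair, its ratio is 2, and their example shows that this is tight even for $k=2$ and no Steiner nodes. For general unitary problems with triangular costs, completion adds 1 to the ratio of the method used for the multi-connected part.

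Exact algorithms are known for spanning problems with a single critical pair (Balakrishnan, Magnanti and Mirchandani [1998], Arkin and Hassin [2008]). Arkin and Hassin also give constant ratios, under triangular costs, for requirement 2 among at most five nodes and requirement 3 among three nodes. Jain [2001] obtained ratio 2 for every edge-disjoint SND problem. For node-disjoint paths, ratio 2 is known when $R=2$ (Fleischer, Jain and Williamson [2006]), and the general bound is $O(R^3\log |N|)$ (Chuzhoy and Khanna [2012]).

The underlying problems have meanwhile moved below 2. The Steiner tree ratio is $\ln4+\varepsilon$ (Byrka et al. [2013]) and, by a recent preprint, 1.288 (Li et al. [2026]). Ahmadi et al. [2025] broke the factor 2 for Steiner forests, and Gupta and Traub [2025] reached 1.994. To our knowledge, with Steiner nodes and general costs, none of this progress was known to survive the addition of even one critical pair.

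We show that all of it does, as will any future progress. For fixed $q$ and $R$, the $(q,R)$-instances of each family can be approximated as well as the underlying problem, up to an arbitrarily small error.

| Family of $(q,R)$-instances, $q$ and $R$ fixed | Underlying problem | Ratio obtained |
|---|---|---|
| general | Steiner forest | $1.994+\varepsilon$ |
| unitary | Steiner tree | $1.288+\varepsilon$ |
| spanning | minimum spanning tree | $1+\varepsilon$ |

The exponent of the running time depends on $q$, $R$ and $\varepsilon$. We do not improve the factor 2 when $q$ or $R$ is part of the input.

The outline of our method comes from the reduction of path TSP to TSP by Traub, Vygen and Zenklusen [2022], which builds on a dynamic program of Blum et al. [2007]. Either a simple repair is cheap, or a dual solution exposes cuts in which a dynamic program can guess a constant fraction of an optimal solution. Repeating the argument improves the ratio step by step. We also borrow two other tools: small graphs that mimic the cuts of a large one (Hagerup et al. [1998], Kratsch and Wahlström [2020]), and the use of a few centers to describe the components of a Steiner forest (Bateni, Hajiaghayi and Marx [2011]). We prove the versions that we need.

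Two features of SND require more. Disjointness makes ordinary distances useless, so our cuts come from capacity prices. Also, pieces that are each compatible with an optimal design need not be compatible with each other. We therefore build the design from left to right, solving each piece against the edges already chosen and a small model of the part still to come. Every subproblem is then a $(q,R)$-instance of the same family, with the same $q$ and $R$.

Section 2 analyzes a completion heuristic and constructs the cuts. Section 3 models the unbuilt part of a design. Section 4 proves the main theorem and extends it to problems with higher background connectivity.

**Notation:**

For an instance $I$, let $n$ be its number of nodes plus edges, $Z$ its optimal value, and $C$ the set of ends of its critical pairs. We assume that $I$ is feasible and that $C\neq\emptyset$, since otherwise $I$ is an instance of the underlying problem. For $U\subseteq N$, let $E(U)$ be the set of edges with both ends in $U$. For an edge set or graph $F$, let $N(F)$ be its set of nodes and $c(F)$ its cost. We write $d$ for shortest-path distance under $c$.

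An *element* is an edge or a vulnerable node. By Menger's theorem, a graph has $r$ disjoint $s$–$t$ paths if and only if no set of fewer than $r$ elements, other than $s$ and $t$, separates $s$ from $t$.

Throughout, $\mathcal A$ is a polynomial-time $\alpha$-approximation for the underlying problem, with $\alpha\ge1$.

## 2. Bounding by Cutting

### 2.1 The Completion heuristic

*Step 1:* For each critical pair $\{s,t\}$, find a cheapest set of $r_{st}$ disjoint paths by a minimum cost flow computation. Let $\mu$ be the largest of these costs.

*Step 2:* Apply $\mathcal A$ to the underlying problem.

*Step 3:* Return the union of all the edges found.

**Proposition 1:**

The Completion heuristic returns a feasible design of cost at most $\alpha Z+q\mu$. Moreover, $\mu\le Z$.

**Proof:**

The union meets every requirement. An optimal design is feasible for the underlying problem and for each problem in Step 1. ♦

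The heuristic is good when $\mu$ is small. We next show that when $\mu$ is large, every inexpensive design has a costly set of edges that can be guessed a few at a time.

### 2.2 Cuts from capacity prices

**Proposition 2:**

Let $M>R$ be an integer. We can compute in polynomial time node sets $U_1\subseteq\dots\subseteq U_m$ with the following property. For every feasible design $F$, there are a subsequence $V_1\subseteq\dots\subseteq V_h$, possibly empty, and a set $X\subseteq F$ such that, with $V_0=\emptyset$ and $V_{h+1}=N$:

(a) for $1\le l\le h$, at most $M+R$ nodes of $V_l$ are incident with an edge of $F\setminus E(V_l)$;

(b) for $0\le l\le h$, at most $M$ edges of $X$ lie in $E(V_{l+1})\setminus E(V_l)$; and

(c) $c(X)\ge \mu-\dfrac{R}{M-R}\,c(F)$.

**Proof:**

Let $\{s,t\}$ be a critical pair attaining $\mu$. Let $r=r_{st}$, and let $P_1,\dots,P_r$ be disjoint $s$–$t$ paths of total cost $\mu$. These paths form a minimum cost flow of value $r$, with unit capacity on every element other than $s$ and $t$.

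Linear programming duality gives prices $z_x\ge0$ on those elements, computable in polynomial time, with the following properties. Set $z_v=0$ on all other nodes. Give each edge $e$ length $c_e+z_e$ and each node $v$ length $z_v$, and let $L$ be the length of a shortest $s$–$t$ path. Then

$$\mu=rL-\sum_x z_x. \tag{2.1}$$

By complementary slackness, every $P_i$ has length $L$, and every element with a positive price lies on some $P_i$.

Let $a(v)$ be the least length of an $s$–$v$ path, not counting $z_v$. It is infinite if there is no such path. We have $a(s)=0$, $a(t)=L$, and for each edge $e=\{u,v\}$,

$$a(v)\le a(u)+z_u+c_e+z_e. \tag{2.2}$$

The numbers $a(v)$ and $a(v)+z_v$ divide $(0,L)$ into $O(n)$ open intervals. A *level* is a number $\tau$ in one of these intervals.

At level $\tau$, call a node $v$ *left* if $a(v)+z_v<\tau$, *right* if $a(v)>\tau$, and *open* otherwise. Call an edge *open* if it joins a left node to a right node. Let $U(\tau)=\{v:a(v)<\tau\}$ be the set of left and open nodes. This classification is constant on each interval. We obtain $U_1,\dots,U_m$ by taking one level from each interval, in increasing order.

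We record three facts.

(i) The levels at which an edge $e$ is open have measure at most $c_e+z_e$, by (2.2). Those at which a node $v$ is open have measure at most $z_v$.

(ii) Every $s$–$t$ path contains an open edge or node, since $s$ is left and $t$ is right. An open node has a positive price, so it is vulnerable and differs from $s$ and $t$. Hence $F$ contains at least $r$ open elements at each level.

(iii) At each level, at most $r$ open elements have a positive price. Indeed, (2.2) holds with equality along the shortest path $P_i$, so $P_i$ has exactly one open element.

Call a level *thin* if at most $M$ edges of $F$ are open, and *thick* otherwise. Let $V_1,\dots,V_h$ be the sets that correspond to the thin intervals. Let $X$ be the set of edges of $F$ that are open at some thin level.

For (a), consider a node of $V_l$ with an edge of $F$ leaving $V_l$. Either the node is open, or it is the left end of an open edge of $F$. There are at most $r$ nodes of the first kind by (iii), and at most $M$ of the second.

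For (b), let $e\in X$ lie in $E(V_{l+1})\setminus E(V_l)$. It is open at the level of some $V_k$ with $1\le k\le h$. Since $e\notin E(V_k)$, we have $k\le l$. Its left end is still left at the level of $V_l$, and its other end lies outside $V_l$. So $e$ is one of the at most $M$ edges of $F$ open at that level. For $l=0$ there is no such edge.

For (c), let $\theta$ be the measure of the thick levels. By (iii), at each thick level more than $M-R$ open edges of $F$ have price zero. By (i),

$$(M-R)\,\theta\le c(F).$$

Now integrate (ii) over the thin levels and use (i) again:

$$r(L-\theta)\le\sum_{e\in X}(c_e+z_e)+\sum_{v\in N} z_v\le c(X)+\sum_x z_x .$$

With (2.1), this gives $c(X)\ge\mu-r\theta$, and (c) follows. ♦

## 3. Modeling the Unbuilt Part of a Design

Suppose that we are choosing edges inside a node set $U$, and that the rest of a good design meets $U$ in only a few nodes. This section shows that the effect of the rest is captured by one of polynomially many models.

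### 3.1 Replacing a graph by a small one

**Proposition 3:**

Let $K$ be a graph and $B$ a set of at most $p$ of its nodes. There is a graph $K'$ on a node set $W$, with $B\subseteq W\subseteq N(K)$, whose numbers of nodes and edges are bounded by a computable function $w(p,R)$, and which has the following properties. Let $H$ be any graph that shares with $K$ no edge and no node outside $B$. Let $s$ and $t$ be distinct nodes of $N(H)\cup W$, and let $1\le r\le R$.

(a) If $H\cup K$ has $r$ disjoint $s$–$t$ paths, then so does $H\cup K'$.

(b) The converse holds if $r=1$, or if $s,t\in N(H)\cup B$.

**Proof:**

For each ordered partition $(B_0,B_1,B_2)$ of $B$, with empty parts allowed, consider the sets of elements of $K$ outside $B$ that separate $B_1$ from $B_2$ in $K-B_0$. If one of them has fewer than $R$ elements, choose a smallest one and call it $T(B_0,B_1,B_2)$. Let $T$ be the union of the chosen sets, so that $|T|\le R\,3^p$.

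Let $W$ consist of $B$, the nodes in $T$, and the ends of the edges in $T$. These nodes keep their vulnerability. The graph $K'$ contains the edges in $T$. It also contains a *bundle* of $R$ parallel edges between any two nodes of $W$ that are joined in $K$ by a path with no edge in $T$ and no inner node in $W$. Its size is bounded as claimed.

For (a), suppose that a set $Y$ of fewer than $r$ elements separates $s$ from $t$ in $H\cup K'$. Take an $s$–$t$ path in $H\cup K$ that avoids $Y$, and break its portions in $K$ at the nodes of $W$. Each piece is either an edge of $T$ or a path that gives rise to a bundle. Every bundle has an edge outside $Y$, so we obtain an $s$–$t$ walk in $H\cup K'$ avoiding $Y$, a contradiction. Thus $Y$, without its bundle edges, separates $s$ from $t$ in $H\cup K$.

For (b), the case $r=1$ holds because every edge of $K'$ expands into a path of $K$.

Now let $s,t\in N(H)\cup B$, and suppose that a set $Y$ of fewer than $r$ elements separates them in $H\cup K$. Let $S$ be the set of nodes of $N(H)\cup B$ reachable from $s$ in $(H\cup K)-Y$. Put $B_0=B\cap Y$ and $B_1=B\cap S$, and let $B_2$ be the rest of $B$. Let $Y_K$ consist of the elements of $Y$ that belong to $K$ and lie outside $B$.

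The set $Y_K$ separates $B_1$ from $B_2$ in $K-B_0$. Therefore

$$Y'=(Y\setminus Y_K)\cup T(B_0,B_1,B_2)$$

is defined, is no larger than $Y$, and contains neither $s$ nor $t$. In $(H\cup K)-Y'$, an edge of $H$ cannot leave $S$, and a path of $K$ starting in $B_1$ cannot reach $B_2$. So $Y'$ separates $s$ from $t$ in $H\cup K$.

Each bundle edge expands into a path of $K$ whose edges and inner nodes avoid $T\cup B$. Hence $Y'$ also separates $s$ from $t$ in $H\cup K'$. ♦

### 3.2 A reference design

Many demand pairs can have exactly one end in $U$, and we cannot guess for each of them which component of the optimal design it uses. Joining nearby components lets us read this information from distances.

Fix $\eta\in(0,1]$ and an inclusion-minimal optimal design $F^*$. By a *tract* we mean a connected component of $F^*$ with at least one edge.

**Proposition 4:**

There is a design $F\supseteq F^*$ with $c(F)\le(1+\eta)Z$ such that any two tracts $A$ and $A'$ satisfying

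$$d(A,A')\le\eta\min\{c(A),c(A')\} \tag{3.1}$$

lie in the same component of $F$. For a unitary instance, we can take $F=F^*$, and this design is connected.

**Proof:**

Form a graph on the tracts, joining two of them when (3.1) holds, and choose a rooted spanning tree in each of its components. For each tract $A$ that is not a root, add to $F^*$ a shortest path from $A$ to its parent. This path costs at most $\eta\,c(A)$.

By minimality, every tract contains a demand pair. A unitary instance therefore has only one tract. ♦

We fix this design $F$ for the analysis. For $U\subseteq N$, define

$$K_U=F\setminus E(U),\qquad B_U=C\cup\bigl(U\cap N(K_U)\bigr).$$

Call a set $H\subseteq E(U)$ **adequate at $U$** if

1. $H\cup K_U$ is feasible, and
2. $H\cup K_U$ connects every two nodes of $N(K_U)\cup C$ that are connected in $F$.

The empty set is adequate at $\emptyset$. Moreover, for $U\subseteq U'$,

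$$H\text{ adequate at }U\ \Longrightarrow\ H\cup(K_U\setminus K_{U'})\text{ adequate at }U', \tag{3.2}$$

because the combined design is unchanged and $N(K_{U'})\subseteq N(K_U)$.

### 3.3 Summaries

Fix an integer $p$. A *ball* is a set $\{v:d(x,v)\le\delta\}$ with $x\in N$ and $\delta\ge0$. There are at most $n^2$ distinct balls.

A **summary** $\sigma$ at $U$ consists of:

(i) a set $B$ with $C\subseteq B\subseteq U\cup C$ and $|B|\le p$;

(ii) a graph $K'$ with at most $w(p,R)$ nodes and edges, whose node set $W$ consists of $B$ and some new nodes, each declared vulnerable or not;

(iii) a partition of $W$ into *groups*, with a single group when we work in the unitary or spanning family; and

(iv) an ordered list of at most $2p/\eta$ balls, each labeled by a node of $B$.

Call a demand pair $\{u,v\}$ *split* if $u\in U$ and $v\notin U$. We require that the end $u$ of every split pair lie in some listed ball. Let $b(u)$ be the label of the first such ball.

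The summary defines an instance $I_\sigma$ with node set $U\cup W$. Its edges are $E(U)$, at their original costs, and the edges of $K'$, at cost zero. Its critical pairs and their requirements are those of $I$. In addition, it requires a path between

- the ends of each demand pair contained in $U$;
- any two nodes in the same group; and
- $u$ and $b(u)$, for each split pair $\{u,v\}$.

**Proposition 5:**

For each $U$, we can enumerate all summaries in time $g(p,R,\eta)\,n^{O(p/\eta)}$, for some function $g$. If $I$ is a $(q,R)$-instance of one of the three families, then every $I_\sigma$ is a $(q,R)$-instance of the same family.

**Proof:**

Only the choices of $B$ and of the balls depend on $n$. The critical pairs do not change.

Suppose that $I$ is unitary, so that $W$ is a single group containing $C$. Let $u\in U\setminus W$ be a terminal of $I$, and follow a path from $u$ to $C$ in the requirement graph of $I$. If the path stays in $U$, it is also a path in the requirement graph of $I_\sigma$. Otherwise, its last node $x$ before it first leaves $U$ is paired with, or equal to, $b(x)\in W$. In both cases the requirement graph of $I_\sigma$ connects $u$ to $W$.

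Every terminal of $I_\sigma$ is such a node $u$ or lies in $W$, so $I_\sigma$ is unitary. If $I$ has no Steiner nodes, the same argument shows that $I_\sigma$ has none. ♦

**Proposition 6:**

If $|B_U|\le p$, then there is a summary $\sigma$ at $U$ such that, for every $H\subseteq E(U)$, the set $H$ is adequate at $U$ if and only if $H\cup K'$ is feasible for $I_\sigma$.

**Proof:**

*Construction.* Let $B=B_U$, and let $K$ be the graph with edge set $K_U$ and node set $N(K_U)\cup C$. All its nodes in $U$ belong to $B$. Take $K'$ and $W$ from Proposition 3, regarding the nodes of $W\setminus B$ as new. Group the nodes of $W$ according to their components in $F$. For a unitary instance this gives a single group.

Consider a tract $A$ that contains a split pair. It has an edge with exactly one end in $U$, and that end, say $b_A$, lies in $B$. So there are at most $p$ such tracts.

In each of them, choose a maximal set of nodes at pairwise distances greater than $\eta\,c(A)$, and call these nodes *centers*. A closed walk of cost at most $2c(A)$ visits all nodes of $A$, so there are at most $2/\eta$ centers. (If $c(A)=0$, there is just one.) By maximality, the balls of radius $\eta\,c(A)$ around the centers cover $A$. Label them $b_A$, and list the balls of all these tracts in nondecreasing order of $c(A)$.

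Let $\{u,v\}$ be a split pair, lying in the tract $A'$. Some ball of $A'$ contains $u$. The first ball containing $u$ therefore belongs to a tract $A$ with $c(A)\le c(A')$, and $d(A,A')\le\eta\,c(A)$. By Proposition 4,

$$b(u)\text{ and }v\text{ are connected in }F. \tag{3.3}$$

Also, every terminal outside $U$ is incident with an edge of $K_U$, so $v\in N(K)$.

*Necessity.* Let $H$ be adequate. Then $H\cup K$ meets the critical requirements and connects the demand pairs inside $U$. By condition 2, it connects each group. For a split pair, it connects $u$ to $v$, and it connects $v$ to $b(u)$ by (3.3) and condition 2. By Proposition 3(a), $H\cup K'$ is feasible for $I_\sigma$.

*Sufficiency.* Let $H\cup K'$ be feasible for $I_\sigma$. Since $C\subseteq B$, Proposition 3(b) shows that $H\cup K$ meets all the requirements of $I_\sigma$.

To verify condition 2, let $x,y\in N(K)$ be connected in $F$. A component of $K$ that misses $B$ also misses $U$, so it is an entire component of $F$. If $x$ or $y$ lies in such a component, then both do, and they are connected in $K$. Otherwise, $K$ connects each of them to a node of $B$. These two nodes belong to the same group, so they are connected in $H\cup K$.

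For condition 1, it remains to check the demand pairs not contained in $U$. A pair with both ends outside $U$ is connected by condition 2. For a split pair, $u$ is connected to $b(u)$, and $b(u)$ is connected to $v$ by (3.3) and condition 2. ♦

## 4. Worst-case Analysis of the Sweep Heuristic

### 4.1 The Sweep heuristic

Let $\mathcal B$ be a $\beta$-approximation for the $(q,R)$-instances of the family under consideration. Fix $M>R$ and $\eta\in(0,1]$, and put $p=M+R+2q$.

*Step 1:* Compute the sets $U_1,\dots,U_m$ of Proposition 2, and put $U_{m+1}=N$. A *state* at index $j\le m$ is a summary $\sigma$ at $U_j$ for which $I_\sigma$ has a feasible design. At index $m+1$ there is one state, whose instance is $I$ itself. At index 0, store the empty edge set.

*Step 2:* For $j=1,\dots,m+1$ and each state at index $j$, consider every edge set $H$ stored at a smaller index and every $Y\subseteq E(U_j)$ with $|Y|\le M$. Set the costs of $H\cup Y$ to zero in the instance of the state, and apply $\mathcal B$. If $\mathcal B$ returns $J$, form the candidate

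$$H\cup Y\cup\bigl(J\cap E(U_j)\bigr).$$

Store for the state a candidate of least original cost.

*Step 3:* Return the set stored at index $m+1$.

By Proposition 5, every call to $\mathcal B$ is on an instance of the proper family. The set stored for a summary is feasible for its instance once we add the edges of $K'$. The final set is feasible for $I$.

**Proposition 7:**

The Sweep heuristic makes at most $g'(p,R,\eta)\,n^{O(p/\eta)}$ calls to $\mathcal B$, for some function $g'$. It returns a design of cost at most

$$\beta(1+\eta)Z-(\beta-1)\left(\mu-\frac{R(1+\eta)}{M-R}\,Z\right). \tag{4.1}$$

**Proof:**

The bound on the number of calls follows from Proposition 5 and the inequality $M\le p$.

Apply Proposition 2 to the reference design $F$, obtaining $V_0,\dots,V_{h+1}$ and $X$. For $0\le l\le h$, put

$$F_l=F\cap\bigl(E(V_{l+1})\setminus E(V_l)\bigr),\qquad Y_l=X\cap F_l .$$

The sets $F_l$ partition $F$, and $|Y_l|\le M$ by Proposition 2(b).

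For $1\le l\le h$, Proposition 2(a) gives $|B_{V_l}|\le p$. Let $\sigma_l$ be the summary supplied by Proposition 6. It is a state, because $F\cap E(V_l)$ is adequate at $V_l$. Let $H_l$ be the set stored for $\sigma_l$. By Proposition 6, $H_l$ is adequate at $V_l$. Let $H_0=\emptyset$, and let $H_{h+1}$ be the output.

Fix $l$ with $0\le l\le h$. By (3.2), the set $H_l\cup F_l$ is adequate at $V_{l+1}$. If $l<h$, Proposition 6 shows that this set, together with the free edges of $\sigma_{l+1}$, is feasible for $I_{\sigma_{l+1}}$. If $l=h$, it is feasible for $I$.

In either case, once $H_l\cup Y_l$ is free, the instance of the next state has optimal value at most $c(F_l\setminus Y_l)$. Step 2 tries $H=H_l$ and $Y=Y_l$, so

$$c(H_{l+1})\le c(H_l)+c(Y_l)+\beta\,c(F_l\setminus Y_l).$$

Summing over $l$ gives

$$c(H_{h+1})\le\beta\,c(F)-(\beta-1)\,c(X).$$

Proposition 2(c) and the bound $c(F)\le(1+\eta)Z$ now give (4.1). ♦

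### 4.2 The main theorem

**Theorem 8:**

Fix $q\ge1$, $R\ge2$, $\varepsilon\in(0,1]$, and one of the general, unitary and spanning families. If the underlying problem has a polynomial-time $\alpha$-approximation, then the $(q,R)$-instances of the family have a polynomial-time $(\alpha+\varepsilon)$-approximation. This holds for arbitrary nonnegative costs, any set of vulnerable nodes, and with or without edge duplication.

**Proof:**

Set

$$\delta=\frac{\varepsilon}{q},\qquad \eta=\frac{\varepsilon\delta}{8},\qquad M=R+\left\lceil\frac{4R}{\delta}\right\rceil .$$

Let $\mathcal B_0$ be the Completion heuristic. Let $\mathcal B_{k+1}$ return the cheaper of two designs: that of the Completion heuristic, and that of the Sweep heuristic with $\mathcal B=\mathcal B_k$.

We claim that $\mathcal B_k$ has ratio at most

$$\beta_k=\max\{\alpha+\varepsilon,\ (1-\eta)^k(\alpha+q)\}.$$

For $k=0$, this follows from Proposition 1. Assume it for $k$, and write $\beta=\beta_k$.

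If $\mu\le\delta Z$, the Completion heuristic costs at most $(\alpha+\varepsilon)Z$.

If $\mu>\delta Z$, the expression in large parentheses in (4.1) is at least $\delta Z-\delta(1+\eta)Z/4\ge\delta Z/2$. Since $\beta\ge1+\varepsilon$ and $\varepsilon\le1$, we have $\beta-1\ge\beta\varepsilon/2$. So the Sweep heuristic costs at most

$$\beta\left(1+\eta-\frac{\varepsilon\delta}{4}\right)Z=(1-\eta)\beta Z\le\beta_{k+1}Z .$$

This proves the claim.

Since $(\alpha+q)/(\alpha+\varepsilon)\le1+q$, we have $\beta_k=\alpha+\varepsilon$ for $k=\lceil\ln(1+q)/\eta\rceil$. The recursion thus has constant depth. Each level makes polynomially many calls, and it increases the size of an instance by at most a constant. The total number of calls to $\mathcal A$ is at most

$$f(q,R,\varepsilon)\,n^{O(q^3R\log(2q)/\varepsilon^5)}$$

for some function $f$, and the remaining work is polynomial. ♦

**Observations:**

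(i) The subproblems contain edges of cost zero. If $\mathcal A$ requires positive costs, contract these edges before calling it.

(ii) If $\mathcal A$ is randomized with expected ratio $\alpha$, independent repetition makes all its calls succeed within $\alpha+\varepsilon$ with high probability. The theorem then holds with high probability after rescaling $\varepsilon$.

Gupta and Traub [2025, Theorem 1.1] give a polynomial-time 1.994-approximation for the Steiner forest problem. Li et al. [2026, Theorem 1.1] give a polynomial-time 1.288-approximation for the Steiner tree problem. Minimum spanning trees can be found exactly. We therefore obtain the following result.

**Corollary 9:**

For every fixed $q$, $R$ and $\varepsilon>0$, the $(q,R)$-instances can be approximated in polynomial time within $1.994+\varepsilon$. The ratio is $1.288+\varepsilon$ for unitary instances and $1+\varepsilon$ for spanning instances.

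### 4.3 Some implications

(i) **The $k$-path Steiner tree problem.** For every fixed $k$, including the dual path case $k=2$, the ratio drops from 2 to $1.288+\varepsilon$. The result needs neither triangular costs nor edge duplication.

(ii) **Low connectivity problems.** Suppose that nodes have types 0, 1 or 2, that each pair requires the smaller of its two types, and that the number of nodes of type 2 is bounded. The ratio is then $1.288+\varepsilon$, and there is an approximation scheme when no node has type 0. The problems with three to five critical nodes studied by Arkin and Hassin also have approximation schemes.

(iii) **Tightness.** Each family contains its underlying problem. So, for fixed $q$ and $R$, the infimum of the polynomial-time ratios is the same for the two.

(iv) **The bound on $q$.** It cannot be dropped unless P = NP. Without it, the spanning family contains the minimum 2-edge-connected spanning subgraph problem, which has no approximation scheme (Fernandes [1998]).

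### 4.4 Higher background connectivity

The same principle applies when the many ordinary nodes require more than one path. In this subsection paths are edge-disjoint and edges cannot be duplicated, although the input may have parallel edges and edges of cost zero.

Let $Q$ be a finite set of nonnegative integers. In the *$Q$-connectivity problem*, each node $v$ has a type $\rho_v\in Q$, and each pair $\{u,v\}$ requires $\min\{\rho_u,\rho_v\}$ paths.

**Theorem 10:**

Fix $Q$, $q$, $R\ge\max Q$ and $\varepsilon\in(0,1]$. Suppose that the $Q$-connectivity problem has a polynomial-time $\alpha$-approximation. Then the problem with at most $q$ additional pairs, each requiring at most $R$ paths, has a polynomial-time $(\alpha+\varepsilon)$-approximation.

**Proof:**

Let the additional pairs play the role of the critical pairs, and let $\mathcal A$ be the given algorithm. Propositions 1 and 2 are unchanged. Let $F$ be an optimal design, and call $H\subseteq E(U)$ adequate if $H\cup K_U$ is feasible. Then (3.2) holds. The proofs of Proposition 7 and Theorem 8 apply once we supply new summaries satisfying Propositions 5 and 6.

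A summary now consists of a set $B$ as before, a graph $K'$ on $B$ and some new nodes, and a type in $Q$ for each new node. The size of $K'$ is bounded by a function of $p$, $R$ and $Q$, as determined below. The instance $I_\sigma$ imposes the type requirements on all its nodes, together with the additional pairs. There are polynomially many summaries, and each gives an instance of the same kind as $I$.

Suppose that $B=B_U$ has at most $p$ nodes. Let $K$ have edge set $K_U$ and node set $B\cup(N\setminus U)$. Write $\rho(S)$ for the largest type in $S$, with $\rho(\emptyset)=0$. Define the *signature* of $S\subseteq N(K)$ to be

$$\bigl(S\cap B,\ \rho(S),\ \rho(N(K)\setminus S)\bigr).$$

For each signature that occurs, choose a set with that signature and with the fewest edges of $K$ leaving it. Mark a node of largest type in this set and one in its complement in $N(K)$, whenever these are nonempty. Let $B^+$ consist of $B$ and the marked nodes. Then

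$$|B^+|\le p+2^{p+1}(|Q|+1)^2 .$$

We claim that if $H\cup K$ meets the type requirements among the nodes of $U\cup B^+$, then it meets them among all nodes. Suppose instead that fewer than $\min\{\rho(S),\rho(N\setminus S)\}$ edges of $H\cup K$ leave some $S\subseteq N$. Replace $S\cap N(K)$ by the chosen set with the same signature.

This does not change $S\cap U$, so the same edges of $H$ cross the new cut. The number of crossing edges of $K$ does not increase. The largest type on each side is unchanged, and it is now attained in $U\cup B^+$. Thus a requirement within $U\cup B^+$ is violated, which proves the claim.

Apply Proposition 3 to $K$ and $B^+$, and let every node of $K'$ keep its type. If $H$ is adequate, part (a) shows that $H\cup K'$ is feasible for $I_\sigma$. Conversely, suppose that $H\cup K'$ is feasible for $I_\sigma$. By part (b), $H\cup K$ meets the additional requirements and the type requirements within $U\cup B^+$. By the claim, $H$ is adequate. ♦

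## 5. Conclusions

Completion heuristics pay separately for the protected part of a network and for its branches. We have shown that this separate payment is avoidable when the number of critical pairs and their requirements are bounded. If the critical paths are cheap, we can simply add them. If they are expensive, their capacity prices identify cuts at which a dynamic program buys a constant fraction of a near-optimal design at no markup. Repeating this step brings the ratio down to that of the underlying problem.

Three questions remain. First, we do not know whether the bound on $R$ can be removed for edge-disjoint paths. Our thin cuts must contain at least as many elements as the requirement, so a different argument would be needed. Second, we do not know whether the spanning case can be solved exactly for every fixed $q$ and $R$, as it can for one critical pair. Third, the exponent of our running time is large, and it would be valuable to make it independent of $\varepsilon$.

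## References

AHMADI, A., I. GHOLAMI, M. HAJIAGHAYI, P. JABBARZADE, and M. MAHDAVI. 2025. Breaking a Long-Standing Barrier: 2−ε Approximation for Steiner Forest. *Proc. of the 66th IEEE Symposium on Foundations of Computer Science*.

ARKIN, E. M., and R. HASSIN. 2008. The k-Path Tree Matroid and Its Applications to Survivable Network Design. *Discrete Optimization*, **5**, 314-322.

BALAKRISHNAN, A., T. L. MAGNANTI, and P. MIRCHANDANI. 1994. Doubling or Splitting: Strategies for Modeling and Analyzing Survivable Network Design Problems. Working Paper, Massachusetts Institute of Technology, Cambridge.

BALAKRISHNAN, A., T. L. MAGNANTI, and P. MIRCHANDANI. 1998. Designing Hierarchical Survivable Networks. *Oper. Res.*, **46**, 116-136.

BATENI, M., M. HAJIAGHAYI, and D. MARX. 2011. Approximation Schemes for Steiner Forest on Planar Graphs and Graphs of Bounded Treewidth. *J. ACM*, **58**(5).

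BLUM, A., S. CHAWLA, D. R. KARGER, T. LANE, A. MEYERSON, and M. MINKOFF. 2007. Approximation Algorithms for Orienteering and Discounted-Reward TSP. *SIAM J. Comput.*, **37**, 653-670.

BYRKA, J., F. GRANDONI, T. ROTHVOSS, and L. SANITÀ. 2013. Steiner Tree Approximation via Iterative Randomized Rounding. *J. ACM*, **60**(1).

CHUZHOY, J., and S. KHANNA. 2012. An O(k³ log n)-Approximation Algorithm for Vertex-Connectivity Survivable Network Design. *Theory of Computing*, **8**, 401-413.

FERNANDES, C. G. 1998. A Better Approximation Ratio for the Minimum Size k-Edge-Connected Spanning Subgraph Problem. *J. Algorithms*, **28**, 105-124.

FLEISCHER, L., K. JAIN, and D. P. WILLIAMSON. 2006. Iterative Rounding 2-Approximation Algorithms for Minimum-Cost Vertex Connectivity Problems. *J. Comput. Syst. Sci.*, **72**, 838-867.

GUPTA, A., and V. TRAUB. 2025. Steiner Forest: A Simplified Better-Than-2 Approximation. arXiv:2511.18460.

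HAGERUP, T., J. KATAJAINEN, N. NISHIMURA, and P. RAGDE. 1998. Characterizing Multiterminal Flow Networks and Computing Flows in Networks of Small Treewidth. *J. Comput. Syst. Sci.*, **57**, 366-375.

JAIN, K. 2001. A Factor 2 Approximation Algorithm for the Generalized Steiner Network Problem. *Combinatorica*, **21**, 39-60.

KRATSCH, S., and M. WAHLSTRÖM. 2020. Representative Sets and Irrelevant Vertices: New Tools for Kernelization. *J. ACM*, **67**(3).

LI, A., J. ZENG, I. ZHANG, and S. ZHANG. 2026. An Improved Steiner Tree Approximation Algorithm. arXiv:2612.27841.

TRAUB, V., J. VYGEN, and R. ZENKLUSEN. 2022. Reducing Path TSP to TSP. *SIAM J. Comput.*, **51**(3). arXiv:1907.10376.
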